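# Quickest Change Detection Against a Covert Adversary Whose Post-Change Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert adversary changes the distribution of i.i.d. observations and causes damage until it is detected. Recent work evaluates this damage when the detector knows the post-change distribution. We remove that assumption. The detector commits to a rule whose average time to false alarm is at least $\gamma$. The adversary then picks an i.i.d. post-change law $p$ from a given set and earns $c(p)$ per unit of Lorden's delay. Assume that the set is convex and contains the pre-change law, and that $c$ is bounded, nonnegative and concave. We show that a modulus of continuity of $c$ gives the minimax damage within universal constants. Assume also that perturbations of total variation $O(1/\gamma)$ have a negligible effect on this modulus, as is always true on a finite alphabet when the pre-change law has full support. We then find the exact asymptotic value of the game. A single CuSum rule attains it, and it equals the damage achievable against a detector that is told $p$. The concavity assumption cannot be dropped. For vanishing perturbations in a one-parameter exponential family, with $c$ the power $\rho\in(0,1)$ of the Kullback–Leibler divergence, hiding $p$ gains nothing to first order if and only if the attack is one-sided and $\rho\le1/2$.

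## I. Introduction

In quickest change detection (QCD), a detector watches a stream of observations whose density switches from $q$ to $p$ at an unknown time. It seeks a small average detection delay (ADD) while keeping the average time to false alarm (AT2FA) above a level $\gamma$. When $p$ is known, Page's CuSum rule [1] is optimal for Lorden's criterion [2], [3].

An adversary can choose $p$ so close to $q$ that the ADD is of order $\gamma$. Such an adversary is called covert, a term that comes from covert communication [4]. Ramtin, Nain and Towsley computed the optimal ADD in this regime, first for Brownian motion [5] and then in discrete time [6]. Their formula involves the Lambert function. In [6] it is obtained under conditions on overshoots, which are verified for Gaussian and exponential models, and the authors ask for structural properties that would replace this verification. They also show that an adversary who earns $D(q\|p)^\rho$ per step, with $D$ the Kullback–Leibler (KL) divergence, can cause total damage of order $\gamma^{1-\rho}$.

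In both papers the CuSum rule is built from the very density that the adversary has chosen. A defender, however, has to fix its rule first, and the adversary need not stay inside a parametric family. The damage computed in [5], [6] is therefore only a lower bound on what a defender must expect. We ask what a defender can actually guarantee, and with which rule.

Other work on covertness addresses different questions. These include communication against particular sequential detectors [7], non-stationary attacks on CuSum [8], covert sensing in Bayesian QCD [9], and covert control over a fixed horizon [10]. Robust QCD does allow an unknown $p$. It yields exact optimality under a stochastic ordering condition [11], and first-order optimality for sets that are separated from $q$ [12], [13]. Here the set contains $q$, the worst $p$ moves with $\gamma$, and the delay is weighted by a damage that depends on $p$. The usual minimax theorems do not settle the matter either. They would let the adversary draw $p$ at random once, and the resulting observations are not i.i.d.

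Our main result, Proposition IV.2, solves the game to first order for convex sets of i.i.d. attacks and concave damage, provided that rare events do not carry the damage. *Under these conditions the adversary gains nothing by hiding $p$.* The value is an explicit one-dimensional maximum, and one CuSum rule attains it against all attacks at once. For example, suppose that $p$ is arbitrary and the damage is the increase in the mean of a bounded function with pre-change variance $\sigma^2$. The value is then asymptotic to $C_1\sigma\sqrt\gamma$, where $C_1\approx0.768$. Without the condition on rare events, Proposition IV.1 gives the value within universal constants. For the one-parameter models of [6], Proposition V.3 determines exactly when hiding $p$ helps.

Along the way we show that covertness is characterized by the Hellinger distance. We also show that, in the covert regime, the formula of [6] holds in every family that is differentiable in quadratic mean.

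The central observation is that the reciprocal of the mean run length of a Brownian CuSum rule is convex in the drift. This yields a bound on the delay that is valid for every post-change law and is tight at the least favorable one. We combine it with two known ideas. One is Moustakides' converse argument [3], [14]. The other is the duality between moduli of continuity and linear statistics, developed for estimation by Donoho and Liu [15], [16] and by Polyanskiy and Wu [17].

Section II defines the game. Section III studies the delay and Section IV the damage. Section V treats specific models, and Section VI concludes.

## II. Basic elements of the detection game

All probability density functions (pdfs) refer to one $\sigma$-finite measure on a space $\mathcal X$. The observations $X_1,X_2,\dots$ are independent, with pdf $q$ before time $t$ and pdf $p$ from time $t$ on. We write $\mathbb E_{t,p}$ for the expectation in this model, and $\mathbb P_p,\mathbb E_p$ when all observations have pdf $p$. Each observation comes with an independent uniform variable, which the detector may use to randomize. The $\sigma$-field $\mathcal F_k$ is generated by the first $k$ such pairs.

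For $\gamma\ge1$, let $\mathcal T_\gamma$ be the set of stopping times $T\ge1$ with $\mathbb E_q[T]\ge\gamma$. Lorden's delay and its optimal value are
$$d_p(T)=\sup_{t\ge1}\operatorname{ess\,sup}\mathbb E_{t,p}[(T-t+1)^+\mid\mathcal F_{t-1}],\qquad n_p(\gamma)=\inf_{T\in\mathcal T_\gamma}d_p(T).$$
Stopping with probability $1/\gamma$ at each step shows that $n_p(\gamma)\le\gamma$.

The adversary has a set $\mathcal P$ of pdfs and a damage function $c:\mathcal P\to[0,\infty)$. With $0\cdot\infty=0$, define
$$\underline V(\gamma)=\sup_{p\in\mathcal P}c(p)\,n_p(\gamma),\qquad \overline V(\gamma)=\inf_{T\in\mathcal T_\gamma}\ \sup_{p\in\mathcal P}c(p)\,d_p(T).$$
The first quantity is the damage against a detector that knows $p$, as in [6]. The second is what a detector can guarantee without knowing $p$. Clearly $\underline V\le\overline V$.

Let $\xi_k$ be a fixed function of the $k$th pair. The *CuSum rule with increments $\xi$* and threshold $h>0$ is
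$$\tau_h=\inf\{k:Y_k\ge h\},\qquad Y_0=0,\quad Y_k=(Y_{k-1}+\xi_k)^+.$$
The state $0$ is the worst starting point, so $d_p(\tau_h)=\mathbb E_p[\tau_h]$. Since $\xi_1+\dots+\xi_k\le Y_k$, Wald's identity gives, for bounded increments with positive mean,
$$\mathbb E_p[\xi]\,\mathbb E_p[\tau_h]\le h+\sup|\xi|.\tag{1}$$

Define
$$A(z)=e^z-z-1,\qquad B(z)=e^{-z}+z-1,\qquad \psi(z)=z^2/B(z),\quad\psi(0)=2.$$
For $x\ge0$, let $h=h(x)\ge0$ solve $A(h)=x^2/2$, and put
$$R(x)=A(h)/B(h),\qquad R(0)=1.$$
In terms of the function $G$ of [6], we have $1/R(x)=G(y)/y$ with $y=x^2/2$.

**Lemma II.1.** *The function $\psi$ is positive and convex on $\mathbb R$, with $\psi'>0$ and $\psi(z)/z\to1$ as $z\to\infty$. The function $R$ is continuously differentiable on $[0,\infty)$, with $R'(0)=2/3$ and, for $x>0$,*
$$R(x)=\frac{x^2}{2h^2}\psi(h),\qquad R'(x)=\frac xh\psi'(h).\tag{2}$$
*Moreover, $R(x)/x^s\to\infty$ as $x\to\infty$ for every $s<2$.*

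The proof is in Appendix A.

Notation: the tangent to $R$ at $x$ has slope $\beta(x)=R'(x)$ and intercept $\alpha(x)=R(x)-xR'(x)$. For $0<s<2$ we set $C_s=\max_{x>0}x^s/R(x)$. We write $\|g\|_q^2=\mathbb E_q[g^2]$, and $\|\cdot\|_1$ is the $L^1$ norm for the reference measure. The symbol $\sim$ means that the ratio tends to one. Limits are taken as $\gamma\to\infty$ unless stated otherwise.

## III. Limiting behavior of the delay for general distributions

We begin with the order of the delay, which follows from standard block arguments. Let $H^2=H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Proposition III.1.** *For every $p\ne q$ and $\gamma\ge1$,*
$$\min\Big\{\frac\gamma8,\frac1{32H^2}\Big\}\le n_p(\gamma)\le\frac{6(1+\log^+(\gamma H^2))}{H^2}.$$
*Hence a family $p_\gamma$ is covert, that is, $n_{p_\gamma}(\gamma)=\Theta(\gamma)$, if and only if $\gamma H^2(p_\gamma,q)=O(1)$.*

*Proof:* Take $T\in\mathcal T_\gamma$ with $d=d_p(T)<\infty$, and let $m=\lfloor2d\rfloor$. If $mH^2>1/16$, then $d>1/(32H^2)$. Otherwise the total variation distance between $p^{\otimes m}$ and $q^{\otimes m}$ is at most $\sqrt mH\le1/4$. Given almost any past, $m$ observations from $p$ produce an alarm with probability at least $1/2$, by Markov's inequality. Thus $m$ observations from $q$ do so with probability at least $1/4$, and $\gamma\le4m\le8d$.

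The upper bound follows from $n_p\le\gamma$ when $\gamma H^2\le2$. Otherwise, apply the likelihood ratio test to successive blocks of length $m=\lceil2\log(\gamma H^2)/H^2\rceil$. Both error probabilities are at most $(1-H^2/2)^m\le1/(\gamma H^2)\le1/2$. The AT2FA is at least $m\gamma H^2\ge\gamma$, and the delay is at most $3m$. The bound follows because $H^2\le2$. ∎

Part (a) of the next lemma is a uniform version of the classical Brownian approximation [18]. Part (b) is where the convexity of $\psi$ enters.

**Lemma III.1.** *Fix $h>0$. Consider i.i.d. increments with $|\xi|\le\delta$ and $v=\mathbb E[\xi^2]>0$, and a threshold $h'$ with $|h'-h|\le\delta$. Put $z=2h\mathbb E[\xi]/v$.*

*(a) As $\delta\to0$, uniformly for $z$ in bounded sets,*
$$\mathbb E[\tau_{h'}]=(1+O(\delta))\frac{2h^2}{v\,\psi(z)}.$$

*(b) Let $a=\dfrac{\psi(h)-h\psi'(h)}{2h\psi'(h)}$ and $\lambda>1$. There is an $\eta>0$ such that, for all sufficiently small $\delta$ and every such law of $\xi$,*
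$$\mathbb E\big[\xi+(a+2\eta)\xi^2\big]\le\frac{\lambda h}{\psi'(h)\,\mathbb E[\tau_{h'}]}.$$

*Proof:* (a) The function $w(y)=y^2/\psi(zy/h)$ solves $w''+(z/h)w'=1$ with $w(0)=w'(0)=0$. It is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$. For bounded $y$ and $z$, Taylor's formula and $\mathbb E|\xi|^3\le\delta v$ give
$$\mathbb E[w(y+\xi)]-w(y)=\tfrac v2(1+O(\delta)).$$
The reflection at zero satisfies
$$w(Y_k+\delta)\ge w(Y_{k-1}+\delta+\xi_k),\qquad w(Y_k)\le w(Y_{k-1}+\xi_k).$$
Optional stopping therefore yields
$$\tfrac v2(1-O(\delta))\,\mathbb E[\tau_{h'}]\le w(h+3\delta),\qquad w(h-\delta)\le\tfrac v2(1+O(\delta))\,\mathbb E[\tau_{h'}].$$
This proves (a), since $w(h)=h^2/\psi(z)$.

(b) The left-hand side equals $\frac v{2h}(z+2ha+4h\eta)$. Take $\eta\le1$. There is nothing to prove unless $z>z_0:=-2ha-4h$. By convexity,
$$\psi(z)\ge\psi(h)+\psi'(h)(z-h)=\psi'(h)(z+2ha).$$
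Also $\psi(z)\ge\psi(z_0)>0$. For small $\eta$, the left-hand side is thus at most $\sqrt\lambda\,v\psi(z)/(2h\psi'(h))$.

It remains to show that $\mathbb E[\tau_{h'}]\le\sqrt\lambda\,2h^2/(v\psi(z))$ for all $z>z_0$ when $\delta$ is small. For $z>0$, (1) gives $\mathbb E[\tau_{h'}]\le2h(h+2\delta)/(vz)$. This suffices for $z$ above some constant $Z$, because $\psi(z)/z\to1$. On $[z_0,Z]$ we use (a). ∎

The next lemma is proved in Appendix B. Its part (b) is a quantitative form of Moustakides' argument [3], [14].

**Lemma III.2.** *Let $\tilde p=e^\ell q$ be a pdf with $|\ell|\le\delta$. Put $D_0=D(q\|\tilde p)$ and $D_1=D(\tilde p\|q)$, and let $Y$ and $\tau_h$ have increments $\ell$. Let $T$ be a bounded stopping time. In (a) and (b), assume $\tilde p\neq q$.*

*(a) $\mathbb E_q[\tau_h]\ge A(h)/D_0$.*

*(b) If $b>0$ solves $B(b)=D_1d_{\tilde p}(T)$, then*
$$e^{-\delta}D_0\,\mathbb E_q[T]\le A(b)-\mathbb E_q[U_b(Y_T)],$$
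*where $U_b(y)=\int_b^ye^u(B(u)-B(b))\,du\ge0$ for $y\ge0$.*

*(c) For every pdf $p$, $\ d_{\tilde p}(T)\le d_p(T)\big(1+\|p-\tilde p\|_1\,d_{\tilde p}(T)\big)$.*

We can now construct the detector. Its guarantee holds for all post-change pdfs simultaneously.

**Proposition III.2.** *Fix $x>0$ and $\lambda>1$. There is an $\eta'>0$ with the following property. Let $f=f_\gamma$ satisfy $\mathbb E_q[f]=0$, $\|f\|_q\le1$ and $\sup|f|=o(\sqrt\gamma)$. Then for all large $\gamma$ there is a CuSum rule $T\in\mathcal T_\gamma$ such that, for every pdf $p$,*
$$\alpha(x)+\eta'+\beta(x)\sqrt\gamma\,\mathbb E_p[f]\le\frac{\lambda\gamma}{d_p(T)}.\tag{3}$$

*Proof:* Add to $f$ an independent random sign multiplied by $(1-\|f\|_q^2)^{1/2}$. This changes no $\mathbb E_p[f]$, so we may assume $\|f\|_q=1$. Let $h=h(x)$ and $\varepsilon=x/\sqrt\gamma$, and take $a,\eta$ from Lemma III.1(b). Define
$$\xi=y-(a+\eta)y^2,\qquad y=\varepsilon f+b,$$
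where the constant $b=O(\varepsilon^2)$ is chosen as follows. Since $\sup|y|\to0$,
$$\mathbb E_q[e^\xi]=1+b+\big(\tfrac12-a-\eta+o(1)\big)\varepsilon^2.$$
By the intermediate value theorem, some $b=(a+\eta-\frac12+o(1))\varepsilon^2$ gives $\mathbb E_q[e^\xi]=1$. Then $D_0:=-\mathbb E_q[\xi]\sim\varepsilon^2/2$.

Let $T$ be the CuSum rule with increments $\xi$ and with threshold $h'$ given by $A(h')=\gamma D_0$. Then $h'\to h$. Lemma III.2(a), applied to the observations together with their uniform variables, gives $T\in\mathcal T_\gamma$.

For large $\gamma$ we have, pointwise,
$$\xi+(a+2\eta)\xi^2=y+\eta y^2+O(|y|^3)\ge y.$$
Lemma III.1(b) therefore gives $\frac{\psi'(h)}h\,\gamma\,\mathbb E_p[y]\le\lambda\gamma/d_p(T)$ for every $p$. (If $\xi=0$ a.s., the left-hand side is not positive.) By (2), we have $\psi'(h)x/h=\beta(x)$ and $\psi'(h)(a-\frac12)x^2/h=\alpha(x)$. Hence
$$\frac{\psi'(h)}h\,\gamma\,\mathbb E_p[y]=\alpha(x)+\beta(x)x(\eta+o(1))+\beta(x)\sqrt\gamma\,\mathbb E_p[f],$$
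where the $o(1)$ does not depend on $p$. Take $\eta'=\beta(x)x\eta/2$. ∎

We call a family $p_\gamma$ *regular of size* $x\in[0,\infty)$ if there are pdfs $\tilde p_\gamma=(1+g_\gamma)q$ such that
$$\sup|g_\gamma|\to0,\qquad\sqrt\gamma\,\|g_\gamma\|_q\to x,\qquad\gamma\|p_\gamma-\tilde p_\gamma\|_1\to0.\tag{4}$$

**Proposition III.3.** *Let $p_\gamma$ be regular of size $x$.*

*(a) $n_{p_\gamma}(\gamma)\sim\gamma/R(x)$.*

*(b) Suppose that $x>0$ and that $T_\gamma\in\mathcal T_\gamma$ satisfies $d_{p_\gamma}(T_\gamma)\sim\gamma/R(x)$. Then $\mathbb P_q(T_\gamma<\tau_{h'})\to0$ for every $0<h'<h(x)$, where $\tau_{h'}$ has increments $\log(1+g_\gamma)$.*

*Proof:* For $x=0$ the upper bound in (a) is $n_p\le\gamma$. For $x>0$, use Proposition III.2 with $f=g_\gamma/\|g_\gamma\|_q$. By (4), $\sqrt\gamma\,\mathbb E_{p_\gamma}[f]\to x$. Hence $n_{p_\gamma}\le\lambda\gamma/R(x)$ for large $\gamma$, and $\lambda>1$ is arbitrary.

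For the lower bound, take any rules in $\mathcal T_\gamma$ with delay $d\le\gamma$. Truncate them to bounded rules $T$ with $\mathbb E_q[T]\ge\gamma-1$, which does not increase the delay. Lemma III.2(c) gives $\tilde d:=d_{\tilde p_\gamma}(T)\le(1+o(1))d$.

If $\tilde p_\gamma=q$, then $\tilde d\ge\gamma-1$, which suffices. Otherwise $D_0\sim D_1\sim\|g_\gamma\|_q^2/2$, and Lemma III.2(b) applies with $\delta\to0$. It gives $b\ge b_0$, where $b_0>0$ solves $A(b_0)=e^{-\delta}D_0(\gamma-1)$. Since $b_0\to h(x)$,
$$\tilde d\ge\frac{B(b_0)}{D_1}=\frac{B(b_0)}{A(b_0)}\cdot\frac{e^{-\delta}D_0(\gamma-1)}{D_1}\sim\frac\gamma{R(x)}.$$

Under the hypothesis of (b), we also have $B(b)=D_1\tilde d\le(1+o(1))B(h(x))$. Thus $b\to h(x)$, and
$$\mathbb E_q[U_b(Y_T)]\le A(b)-A(b_0)\to0.$$
On $\{T<\tau_{h'}\}$ we have $U_b(Y_T)\ge U_b(h')$, which is bounded away from zero. This proves (b) for the truncated rules, and hence for the original ones. ∎

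**Remark III.1 (A structural condition).** Suppose that $4\gamma H^2(p_\gamma,q)\to x^2$, and that the Lindeberg condition
$$\gamma\int_{E_\delta}(\sqrt{p_\gamma}-\sqrt q)^2\to0,\qquad E_\delta=\{|p_\gamma-q|>\delta q\},$$
holds for every $\delta>0$. Then $p_\gamma$ is regular of size $x$. Indeed, on $E_\delta$ the difference $|p_\gamma-q|$ is at most $(\sqrt{p_\gamma}-\sqrt q)^2$ times a constant depending on $\delta$. So we may take for $g_\gamma$ the centered version of $(p_\gamma/q-1)\mathbf 1_{E_\delta^c}$, with $\delta\to0$ slowly.

Now let $q_\theta$ be differentiable in quadratic mean at $q_0=q$, with Fisher information $I$, and let $\sqrt\gamma\,\theta\to u$. Both hypotheses hold with $x^2=u^{\top}Iu$, because the score is square integrable and $\mathbb P_q(E_\delta)\to0$. In the covert regime, the formula of [6], with $2H^2$ in place of the KL divergences, therefore holds in every such family. No analysis of overshoots is needed.

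## IV. Limiting behavior of the damage when $p$ is unknown

Throughout this section we make the following assumption.

**(C)** *The set $\mathcal P$ is convex and contains $q$. The function $c$ is bounded, nonnegative, concave and not identically zero.*

Assumption (C) describes an adversary who may randomize its action independently at each step. Boundedness is necessary for a finite value, since every delay is at least one.

For $\varepsilon,\zeta\ge0$ define the modulus
$$\omega(\varepsilon,\zeta)=\sup\big\{c(p):p\in\mathcal P,\ \|p-(1+g)q\|_1\le\zeta\text{ for some }g\text{ with }\|g\|_q\le\varepsilon\big\}.$$
Thus $\omega(\varepsilon,0)$ is the largest damage per step within $\chi^2$ divergence $\varepsilon^2$ of $q$. The second argument allows a further perturbation of mass $\zeta$. By (C), $\omega$ is nonnegative, nondecreasing and jointly concave, and it is positive when $\zeta>0$. In particular,
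$$\omega(\mu\varepsilon,\mu\zeta)\le\mu\,\omega(\varepsilon,\zeta)\qquad\text{for }\mu\ge1.\tag{5}$$

**Lemma IV.1.** *Let $a_1,a_2>0$, and suppose that $\omega(\varepsilon,\zeta)\le a_0+a_1\varepsilon+a_2\zeta$ for all $\varepsilon,\zeta\ge0$. Then there is a function $F$ with $\mathbb E_q[F]=0$, $\|F\|_q\le a_1$ and $\sup|F|\le2a_2$, such that*
$$c(p)\le a_0+\mathbb E_p[F]\qquad\text{for all }p\in\mathcal P.$$

*Proof:* The formula $N(\nu)=\inf_g\{a_1\|g\|_q+a_2\|\nu-gq\|_1\}$ defines a seminorm on $L^1$, and $c(p)-a_0\le N(p-q)$ on $\mathcal P$. The left-hand side is concave on a convex set. By the sandwich form of the Hahn–Banach theorem, there is a linear functional $L\le N$ with $c(p)-a_0\le L(p-q)$ on $\mathcal P$.

Since $N(\nu)\le a_2\|\nu\|_1$, we can write $L(\nu)=\int F_0\nu$ with $|F_0|\le a_2$. Since $N(gq)\le a_1\|g\|_q$, we also have $\|F_0\|_q\le a_1$. Take $F=F_0-\mathbb E_q[F_0]$. ∎

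**Proposition IV.1 (Order of the damage).** *Assume (C), and put $\omega_\gamma=\omega(\gamma^{-1/2},\gamma^{-1})$. For every $\gamma\ge1$,*
$$\frac{\gamma\,\omega_\gamma}{128}\le\underline V(\gamma)\le\overline V(\gamma)\le6\gamma\,\omega_\gamma.$$

*Proof:* Comparing $p$ and $q$ with $(1+g)^+q$ gives
$$|\sqrt p-\sqrt q|\le|p-(1+g)q|^{1/2}+|g|\sqrt q.$$
So every $p$ in the supremum defining $\omega_\gamma$ has $H^2\le4/\gamma$. Proposition III.1 gives the lower bound.

By (5), $\omega(\varepsilon,\zeta)\le\omega_\gamma(1+\sqrt\gamma\,\varepsilon+\gamma\zeta)$. Lemma IV.1 then provides $\xi=F/(\gamma\omega_\gamma)$ with
$$\mathbb E_q[\xi]=0,\qquad\mathbb E_q[\xi^2]\le1/\gamma,\qquad|\xi|\le2,\qquad c(p)\le\omega_\gamma(1+\gamma\,\mathbb E_p[\xi]).$$
Let $T=\min\{\tau_{\sqrt2},T'\}$, where $T'$ fires independently with probability $1/(2\gamma)$ at each step. Under $q$, the process $Y_k^2-k/\gamma$ is a supermartingale, so $\mathbb P_q(T=\tau_{\sqrt2})\le\mathbb E_q[T]/(2\gamma)$. Also $\mathbb P_q(T=T')=\mathbb E_q[T]/(2\gamma)$. Adding these gives $\mathbb E_q[T]\ge\gamma$.

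Finally, $d_p(T)\le2\gamma$, and $d_p(T)\,\mathbb E_p[\xi]\le\sqrt2+2$ by (1). Hence $c(p)d_p(T)\le6\gamma\omega_\gamma$. ∎

For the exact value we assume that rare events do not carry the damage:

**(R)** *For every $K>0$, $\ \omega(\varepsilon,K\varepsilon^2)\sim\omega(\varepsilon,\varepsilon^2)$ as $\varepsilon\to0$.*

Section V verifies (R) for broad classes of models. It fails, for instance, when the adversary is unrestricted and $c(p)$ is the probability of an event that is impossible under $q$. We now state the main result.

**Proposition IV.2 (Value of the game).** *Under (C) and (R),*
$$\overline V(\gamma)\sim\underline V(\gamma)\sim V^*(\gamma):=\gamma\,\sup_{x>0}\frac{\omega(x/\sqrt\gamma,\,1/\gamma)}{R(x)}.\tag{6}$$
*Moreover, there are CuSum rules $T_\gamma\in\mathcal T_\gamma$ with $\sup_{p\in\mathcal P}c(p)\,d_p(T_\gamma)\sim V^*(\gamma)$.*

*Proof:* It suffices to show that every sequence $\gamma\to\infty$ has a subsequence along which the claims hold.

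*Step 1: the limiting modulus.* Define
$$\Omega_\gamma(x,y)=\gamma\,\omega(x/\sqrt\gamma,\,y/\gamma)/V^*(\gamma),$$
so that $\sup_x\Omega_\gamma(x,1)/R(x)=1$. By (5), $\Omega_\gamma(x,1)\le R(1)\max\{1,x\}$. Along a subsequence, these concave nondecreasing functions converge on $(0,\infty)$ to a function $\Omega\le R$. We extend $\Omega$ to $0$ by continuity. By (R),
$$\Omega_\gamma(x,y)\to\Omega(x)\qquad\text{for all }x,y>0.\tag{7}$$

Since $R(x)/x\to\infty$, near-maximizers of $\Omega_\gamma(\cdot,1)/R$ stay bounded. We may assume that they converge to some $x^*\ge0$. Monotonicity gives $\Omega(x)\ge R(x^*)$ for every $x>x^*$. Therefore
$$\Omega\le R,\qquad\Omega(x^*)=R(x^*).\tag{8}$$

*Step 2: the attack.* By (7), (8) and a diagonal argument, there are $p_\gamma\in\mathcal P$ and functions $g=g_\gamma$ with
$$\frac{\gamma\,c(p_\gamma)}{V^*}\to R(x^*),\qquad\limsup\sqrt\gamma\,\|g\|_q\le x^*,\qquad\gamma\|p_\gamma-(1+g)q\|_1\to0.$$
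We claim that $p_\gamma$ is regular of size $x^*$. Fix $\delta>0$ and let $g^\delta=g\,\mathbf 1_{\{|g|\le\delta\}}$. Then
$$\gamma\|p_\gamma-(1+g^\delta)q\|_1\le o(1)+\frac\gamma\delta\big(\|g\|_q^2-\|g^\delta\|_q^2\big),\tag{9}$$
and the right-hand side is bounded.

Suppose that $\sqrt\gamma\,\|g^\delta\|_q\le x'$ infinitely often, for some $0<x'<x^*$. Then (7) gives $R(x^*)\le\Omega(x')\le R(x')$. This is impossible, because $R$ is strictly increasing. Hence $\sqrt\gamma\,\|g^\delta\|_q\to x^*$, and the right-hand side of (9) tends to zero.

Both limits persist if $\delta\to0$ slowly enough. By (9), the mean of $g^\delta$ under $q$ is $o(1/\gamma)$. Subtracting this mean gives (4), which proves the claim. Proposition III.3(a) now yields
$$\underline V\ge c(p_\gamma)\,n_{p_\gamma}(\gamma)\sim V^*.$$

*Step 3: an affine bound on the modulus.* By (8) and concavity, $\Omega$ lies below the tangent to $R$ at $x^*$ on all of $[0,\infty)$. Fix $\lambda>1$. There is an $x_0>0$ such that, with $\alpha=\alpha(x_0)$ and $\beta=\beta(x_0)$,
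$$0\le\Omega(x)\le\lambda(\alpha+\beta x)\qquad\text{for all }x\ge0.$$
If $x^*>0$, take $x_0=x^*$. If $x^*=0$, take $x_0$ small and use the fact that $(\alpha,\beta)\to(1,2/3)$ as $x_0\to0$. In both cases $\alpha\ge0$ and $\beta>0$.

Fix $M\ge1$. By (7) and monotonicity, for large $\gamma$ we have
$$\Omega_\gamma(x,y)\le\lambda(\alpha+\beta x)+1/M\qquad\text{on }[0,M]^2.$$
For arbitrary $x,y\ge0$, apply (5) with $\mu=1+(x+y)/M$. This gives
$$\Omega_\gamma(x,y)\le\mu(\lambda\alpha+1/M)+\lambda\beta x.$$
Letting $M\to\infty$ slowly, we obtain positive numbers $r_\gamma\to0$ such that
$$\Omega_\gamma(x,y)\le\lambda(\alpha+\beta x)+r_\gamma(1+x+y)\qquad\text{for all }x,y\ge0.\tag{10}$$

*Step 4: the detector.* Apply Lemma IV.1 to (10), and set $f=F/a_1$. Then $\mathbb E_q[f]=0$, $\|f\|_q\le1$ and $\sup|f|\le2r_\gamma\sqrt\gamma/\beta$. For all $p\in\mathcal P$,
$$\frac{\gamma\,c(p)}{V^*}\le\lambda\alpha+r_\gamma+(\lambda\beta+r_\gamma)\sqrt\gamma\,\mathbb E_p[f].$$
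Let $T$ and $\eta'$ be given by Proposition III.2 for $x_0$, $\lambda$ and this $f$. Once $r_\gamma\le\eta'$, the right-hand side is at most
$$\Big(\lambda+\frac{r_\gamma}\beta\Big)\big(\alpha+\eta'+\beta\sqrt\gamma\,\mathbb E_p[f]\big)\le\Big(\lambda+\frac{r_\gamma}\beta\Big)\frac{\lambda\gamma}{d_p(T)}.$$
Thus $\sup_pc(p)d_p(T)\le(\lambda^2+o(1))V^*$. Since $\lambda>1$ is arbitrary and $\underline V\le\overline V$, the proof is complete. ∎

**Corollary IV.1.** *Assume (C). Suppose that, for some $\kappa>0$ and $0<s\le1$, we have $\omega(\varepsilon,K\varepsilon^2)\sim\kappa\varepsilon^s$ as $\varepsilon\to0$ for every $K>0$. Then*
$$\overline V(\gamma)\sim\underline V(\gamma)\sim\kappa\,C_s\,\gamma^{1-s/2}.$$

*Proof:* Condition (R) holds. In Step 1 above, $\Omega(x)=x^s\lim\kappa\gamma^{1-s/2}/V^*$. By (8), this limit equals $1/C_s$. ∎

For $s=1$, the maximum defining $C_s$ occurs where $h>0$ solves $3-h=(3+2h)e^{-h}$. Numerically, $h\approx2.149$, $x\approx3.295$ and $C_1\approx0.768$.

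## V. Application to nonparametric, Gaussian and exponential models

### A. Finite alphabets and unrestricted adversaries

**Proposition V.1.** *Conclusion (6) holds in each of the following cases.*

*(a) The space $\mathcal X$ is finite, $q>0$, and (C) holds.*

*(b) The function $c$ is the restriction to $\mathcal P=\{p:\phi(p)\ge0\}$ of a concave, $\|\cdot\|_1$-Lipschitz functional $\phi$ defined on all pdfs. Here $\phi(q)\ge0$, and $\phi(p)>0$ for some $p$ with $p/q$ bounded.*

*Proof:* We check (R). In case (a) all norms are equivalent. By (5), for some constant $L$,
$$\omega(\varepsilon,0)\le\omega(\varepsilon,\zeta)\le\omega(\varepsilon+L\zeta,0)\le(1+L\zeta/\varepsilon)\,\omega(\varepsilon,0).$$

In case (b), condition (C) is immediate. Suppose that $\|p-(1+g)q\|_1\le\zeta<1$ and $\|g\|_q\le\varepsilon$. The pdf $p'$ proportional to $(1+g)^+q$ satisfies $\|p-p'\|_1\le2\zeta$ and $\|p'/q-1\|_q\le\varepsilon/(1-\zeta)$. Hence
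$$\omega(\varepsilon,\zeta)\le\frac{\omega(\varepsilon,0)}{1-\zeta}+O(\zeta).$$
By concavity and the last hypothesis, $\omega(\varepsilon,0)$ is at least a positive multiple of $\varepsilon$ for small $\varepsilon$. This gives (R). ∎

As a first example, take a volume attack. Let $\phi(p)=\mathbb E_p[f]-\mathbb E_q[f]$, where $f$ is bounded and has variance $\sigma^2>0$ under $q$. By the Cauchy–Schwarz inequality, $\omega(\varepsilon,0)=\sigma\varepsilon$ for small $\varepsilon$. Therefore
$$\overline V(\gamma)\sim C_1\,\sigma\sqrt\gamma,$$
whatever the pre-change pdf is.

As a second example, take covert communication with i.i.d. inputs and finite alphabets. Input $i$ induces the law $Q_i$ at the detector and the law $W_i\ll W_0$ at a receiver, with the $W_i$ not all equal. Input $0$ is idle, and $q=Q_0>0$ is not a mixture of the other $Q_i$. Let $c(p)$ be the largest mutual information between input and receiver among the input laws that induce $p$.

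Consider an input law that puts total mass $\mu$ on the other symbols, in proportions $\pi$, and let $Q_\pi=\sum_i\pi_iQ_i$. Its $\chi^2$ divergence at the detector is $\mu^2\chi^2(Q_\pi\|q)$. Its mutual information is $\mu\sum_i\pi_iD(W_i\|W_0)+O(\mu^2)$. The minimax mutual information accumulated until the alarm is thus
$$\overline V(\gamma)\sim C_1\sqrt\gamma\,\max_\pi\frac{\sum_i\pi_iD(W_i\|W_0)}{\sqrt{\chi^2(Q_\pi\|q)}}.$$
The same ratio governs covert communication at fixed block length [19], [20].

### B. Arbitrary interference in Gaussian noise

Let $q$ be the pdf of a standard Gaussian variable $Z$. Let $\mathcal P$ consist of the pdfs of $Z+J$, where $J$ is independent of $Z$ and has any law on a fixed interval $[-L,L]$. The pdf $p$ determines the law of $J$. We set $c(p)=\mathbb E|J|^r$, which is linear in $p$.

**Proposition V.2.** *For $0<r\le2$,*
$$\overline V(\gamma)\sim\underline V(\gamma)\sim2^{r/4}\,C_{r/2}\,\gamma^{1-r/4}.$$

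*Proof:* If $J=\pm u$ with equal probabilities, the $\chi^2$ divergence is $\cosh(u^2)-1\sim u^4/2$. Hence $\omega(\varepsilon,0)\ge(1-o(1))(\sqrt2\varepsilon)^{r/2}$ as $\varepsilon\to0$.

For the reverse bound, let $f_M(z)=\min\{z^2,M\}-\mathbb E[\min\{Z^2,M\}]$. Then $\|f_M\|_q\le\sqrt2$ and $|f_M|\le M$. The function $u\mapsto\mathbb E[f_M(Z+u)]$ is smooth and even, and it vanishes at $0$. Its second derivative is $\mathbb E[(Z^2-1)f_M(Z+u)]$, which tends to $2$ uniformly on $[-L,L]$ as $M\to\infty$.

Given $\delta>0$, we can therefore fix $M$ so that every $p$ in the supremum defining $\omega(\varepsilon,\zeta)$ satisfies
$$(1-\delta)\,\mathbb E[J^2]\le\mathbb E_p[f_M]\le\sqrt2\,\varepsilon+M\zeta.$$
Since $\mathbb E|J|^r\le(\mathbb E[J^2])^{r/2}$, Corollary IV.1 applies with $s=r/2$ and $\kappa=2^{r/4}$. ∎

For $r=2$ the damage is the injected energy, and its value is about $1.09\sqrt\gamma$. For $r=1$ it is the total absolute distortion, which grows as $\gamma^{3/4}$.

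### C. One-parameter Gaussian and exponential models

Let $q_\theta=e^{\theta S-\Lambda(\theta)}q$, where $\Lambda$ is finite near $0$, $\mathbb E_q[S]=0$ and $\mathbb E_q[S^2]=1$. This covers a change in a Gaussian mean, a Gaussian variance or an exponential rate. As in [6], take $c(q_\theta)=D(q\|q_\theta)^\rho$ with $0<\rho<1$, and let the attack vanish as $\gamma$ grows.

To be precise, fix $\theta_\gamma\to0$ with $\sqrt\gamma\,\theta_\gamma\to\infty$. The adversary is *one-sided* if it chooses $\theta\in[0,\theta_\gamma]$, and *two-sided* if it chooses $\theta\in[-\theta_\gamma,\theta_\gamma]$.

**Proposition V.3.** *In both cases, $\underline V(\gamma)\sim2^{-\rho}C_{2\rho}\gamma^{1-\rho}$. If the adversary is one-sided and $\rho\le1/2$, then $\overline V\sim\underline V$. In every other case, $\liminf\overline V/\underline V>1$.*

*Proof:* As $\theta\to0$, we have $c(q_\theta)\sim(\theta^2/2)^\rho$ and $H^2\sim\theta^2/4$. If $\sqrt\gamma|\theta|\to x<\infty$, Proposition III.3 and Remark III.1 give
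$$\gamma^{\rho-1}c(q_\theta)\,n_{q_\theta}(\gamma)\to2^{-\rho}x^{2\rho}/R(x).$$
If $\sqrt\gamma|\theta|\to\infty$, the limit is zero by Proposition III.1. This proves the first claim. From now on, $x$ is a maximizer of $x^{2\rho}/R(x)$ and $h=h(x)$.

Let $f$ be $S$ clipped at $\pm\gamma^{1/4}$, then centered and scaled to unit variance under $q$. Since $S$ has exponential tails, $\|f-S\|_q$ decays faster than any power of $\gamma$. Consequently $\mathbb E_{q_\theta}[f^2]\to1$ and $\frac d{d\theta}\mathbb E_{q_\theta}[f]=\mathrm{Cov}_{q_\theta}(f,S)\to1$, uniformly for $|\theta|\le\theta_\gamma$. In particular, $\mathbb E_{q_\theta}[f]=(1+o(1))\theta$.

*One-sided case with $\rho\le1/2$.* The function $u^{2\rho}$ is concave, lies below $C_{2\rho}R(u)$, and touches it at $x$. Hence
$$u^{2\rho}\le C_{2\rho}\big(\alpha(x)+\beta(x)u\big)\qquad\text{for }u\ge0.$$
Take $u=\sqrt\gamma\,\mathbb E_{q_\theta}[f]$ and apply (3). This gives $\overline V\le(\lambda+o(1))2^{-\rho}C_{2\rho}\gamma^{1-\rho}$ for every $\lambda>1$.

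*The remaining cases.* Suppose that, along a subsequence, rules $T\in\mathcal T_\gamma$ have worst-case damage $(1+o(1))\underline V$. Their delay at $\theta=x/\sqrt\gamma$ is then asymptotic to $\gamma/R(x)$. At this $\theta$, condition (4) holds with $1+g_\gamma=e^\ell$, where $\ell=\theta f-\log\mathbb E_q[e^{\theta f}]$. Proposition III.3(b) gives $\mathbb P_q(T<\tau_{h'})\to0$ for each $0<h'<h$, where $\tau_{h'}$ has increments $\ell$.

Now let the adversary use $p=q_{u/\sqrt\gamma}$, for a fixed $u$ of admissible sign. Then $\gamma\,\mathbb E_p[\ell]\to xu-x^2/2$ and $\gamma\,\mathbb E_p[\ell^2]\to x^2$. By Lemma III.1(a),
$$\frac{\mathbb E_p[\tau_{h'}]}\gamma\to\frac{2h'^2}{x^2\,\psi(h'(2u/x-1))}.$$

Let $N=\lceil K\gamma\rceil$ with $K$ fixed. The likelihood ratio of $N$ observations has a bounded second moment under $q$. By the Cauchy–Schwarz inequality, $\mathbb P_p(T<\min\{\tau_{h'},N\})\to0$. Moreover,
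$$\mathbb E_p[(\tau_{h'}-N)^+]\le\mathbb P_p(\tau_{h'}>N)\,\mathbb E_p[\tau_{h'}]\le\mathbb E_p[\tau_{h'}]^2/N.$$
Hence $d_p(T)\ge\mathbb E_p[T]\ge\mathbb E_p[\tau_{h'}]-O(\gamma/K)-o(\gamma)$. Letting $K\to\infty$ and $h'\uparrow h$, we obtain
$$\liminf\gamma^{\rho-1}c(p)\,d_p(T)\ge2^{-\rho}\Phi(u),\qquad\Phi(u):=\frac{2h^2|u|^{2\rho}}{x^2\,\psi(h(2u/x-1))}.$$

By (2), $\Phi(x)=C_{2\rho}$. Our supposition thus forces $\Phi(u)\le\Phi(x)$ for every admissible $u$. For a two-sided adversary this fails at $u=-x$, because $\psi(-3h)<\psi(h)$. For $\rho>1/2$ it fails for large $u$, because $\psi$ grows linearly. ∎

## VI. Conclusion

We studied a covert adversary that chooses an i.i.d. post-change law after the detector has fixed its rule. For convex attack sets and concave damage, hiding this law gains at most a universal constant factor. When rare events do not carry the damage, it gains nothing to first order. The value is then given by (6) and is attained by one CuSum rule. In the one-parameter models of [6], the damage computed for an informed detector is the true first-order value exactly for one-sided attacks with $\rho\le1/2$.

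We have not determined the exact value for two-sided attacks, for $\rho>1/2$, or when (R) fails. We also do not know whether stationary attacks with memory, generated independently of the noise, can do better than i.i.d. ones.

## Appendix A. Proof of Lemma II.1

For $z\ne0$, differentiation gives
$$B^3\psi''=2(B-zB')^2-z^2BB''=e^{-2z}P(z),$$
where
$$P(z)=2e^{2z}-e^z(z^3-z^2+4z+4)+z^2+4z+2.$$
We have $P(0)=P'(0)=P''(0)=0$ and $P'''(z)=e^zQ(z)$, with
$$Q(z)=16e^z-16-16z-8z^2-z^3=\tfrac53z^3+O(z^4).$$
The fourth derivative of $Q$ is $16e^z$, which never vanishes. By Rolle's theorem, $Q$ has at most four real zeros and $P$ has at most seven, counted with multiplicity.

The origin accounts for six of them, since $P(z)\sim z^6/72$ there. The function $P$ is positive on both sides of the origin and near $\pm\infty$. Any further zero would therefore raise the count to at least eight. Hence $P(z)>0$ for $z\ne0$, and the smooth positive function $\psi$ is strictly convex. It tends to $0$ at $-\infty$, so $\psi'>0$. The limit $\psi(z)/z\to1$ is immediate.

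The first identity in (2) follows from $A(h)=x^2/2$. For the second, use $dh/dx=x/A'(h)$, $B'(h)=e^{-h}A'(h)$ and $e^{-h}A(h)=hB'(h)-B(h)$. These give
$$R'(x)=\frac{x\,(B(h)-e^{-h}A(h))}{B(h)^2}=\frac{x\,(2B(h)-hB'(h))}{B(h)^2}=\frac xh\psi'(h).$$
As $x\to0$ we have $h\sim x$, so $R(x)\to1$ and $R'(x)\to\psi'(0)=2/3$. As $x\to\infty$ we have $B(h)\le h=O(\log x)$, which gives the last claim. ∎

## Appendix B. Proof of Lemma III.2

Put $\ell_k=\ell(X_k)$, $Z_k=\min\{Y_{k-1}+\ell_k,0\}$ and $u(y)=e^yB(y)=1+(y-1)e^y$. For every real $y$,
$$\mathbb E_q[A(y+\ell)]=A(y)+D_0,\qquad\mathbb E_q[u(y+\ell)]=u(y)+D_1e^y.$$
Since $A(0)=u(0)=0$, optional stopping gives
$$D_0\,\mathbb E_q[T]=\mathbb E_q[A(Y_T)]+\mathbb E_q\sum_{k=1}^TA(Z_k),\tag{11}$$
$$D_1\,\mathbb E_q\sum_{k=0}^{T-1}e^{Y_k}=\mathbb E_q[u(Y_T)]+\mathbb E_q\sum_{k=1}^Tu(Z_k).\tag{12}$$

(a) We may assume $\mathbb E_q[\tau_h]<\infty$. Apply (11) to $\min\{\tau_h,N\}$, use $A\ge0$, and let $N\to\infty$.

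(b) Let $\Delta_0=1$ and $\Delta_k=1-e^{Z_k}\ge0$. Then $e^{Y_k}=e^{Y_{k-1}+\ell_k}+\Delta_k$, and so
$$e^{Y_k}=\sum_{j=0}^k\Delta_j\,e^{\ell_{j+1}+\dots+\ell_k}.$$
Changing measure in each term gives
$$\mathbb E_q\sum_{k=0}^{T-1}e^{Y_k}=\sum_{j\ge0}\mathbb E_q\Big[\Delta_j\,\mathbb E_{j+1,\tilde p}[(T-j)^+\mid\mathcal F_j]\Big]\le d_{\tilde p}(T)\,\mathbb E_q\sum_{j<T}\Delta_j\le d_{\tilde p}(T)\,\mathbb E_q[e^{Y_T}].$$
The last step holds because $e^{Y_k}-\sum_{j\le k}\Delta_j$ is a martingale with mean zero under $q$.

On $[-\delta,0]$ we have $-u'(y)=|y|e^y\ge e^{-\delta}(1-e^y)=-e^{-\delta}A'(y)$. Hence $u(Z_k)\ge e^{-\delta}A(Z_k)$. Combining these inequalities with (11) and (12) yields
$$e^{-\delta}D_0\,\mathbb E_q[T]\le\mathbb E_q\big[A(Y_T)+B(b)e^{Y_T}-u(Y_T)\big].$$
The function $A(y)+B(b)e^y-u(y)$ equals $A(b)$ at $y=b$ and has derivative $-e^y(B(y)-B(b))$. It is therefore equal to $A(b)-U_b(y)$.

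(c) Fix a change time $t$ and a past with no alarm. Run the two post-change models with the same uniform variables, coupling their observations maximally and independently at each step. Let $\sigma$ be the first time at which the observations differ. The time $\min\{T,\sigma\}$ is the same in both models, and
$$\mathbb E[\min\{T,\sigma\}-t+1]\le d_p(T),\qquad\mathbb P(\sigma\le T)\le\|p-\tilde p\|_1\,d_p(T).$$
Since $\tilde p\ll q$, the essential supremum defining $d_{\tilde p}(T)$ also covers pasts generated by $\tilde p$. So on $\{\sigma\le T\}$, the conditional expected time remaining after $\sigma$ in the $\tilde p$ model is at most $d_{\tilde p}(T)$. Adding the two contributions proves (c). ∎
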